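# The least linear gain in prescribed time sliding mode control: exact constants for second-order systems and bounds for high-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prescribed time sliding mode controllers keep the input bounded, but their gains diverge at the deadline $t_f$. This paper asks how small the divergence can be. We consider integrator chains with known dynamics and bounded matched disturbances, controlled by exact cancellation, a linear term $K(t)x$ and a bounded switching term. The state must vanish at $t_f$, with $K(t)x$ bounded by a multiple of $1+|x(0)|$. For second-order systems, the least value of $\limsup_{t\to t_f}(t_f-t)\|K(t)\|$ is exactly 9, for any number of axes and any coupling between them. More generally, we find the least velocity gain constant for every position decay exponent $\eta\ge2$ and every growth exponent $0\le\alpha<2$ of the position gain. For single-input systems of order $n\ge2$ and $\eta\ge n$, the least gain constant exceeds $n\eta-n(n-1)/2$ by between $\frac13\sqrt{n^3\eta}$ and $3\sqrt{n^3\eta}$. The second-order result is applied to spacecraft attitude tracking.

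*Keywords*: prescribed time sliding mode control; time-varying gain; lower bounds; matched disturbances; attitude tracking.

## 1. Introduction

Rendezvous and docking require a spacecraft to reach its target attitude by a given time. Prescribed time control meets such a deadline through gains that grow as the remaining time $\tau=t_f-t$ tends to zero. Song et al. [2] develop this approach for normal-form systems, and Zhou [3] studies linear time-varying feedback with bounded input. Chen, Ju, Wang and Li [1] combine it with sliding mode control. Their second-order law, with a parameter $\eta_0>2$, has the gains

$$k_1=\eta_0^2/\tau^2,\qquad k_2=(2\eta_0-1)/\tau .\tag{1}$$

The input stays bounded, but the authors identify the diverging gain as the main obstacle to implementation.

Some divergence is unavoidable in linear loops [4], and it brings sensitivity to noise [5]. Abdel Aal et al. [6] show that the integral of the gain must diverge. They find the best contraction for a given gain envelope over unrestricted vector fields, and leave the corresponding problem for integrator chains open. For the double integrator with bounded input and gain at most $C/\tau$, their estimate gives $C\ge1$, and Liouville's determinant formula gives $C\ge3$. Neither bound is sharp.

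For the class of laws specified in Section 2, which contains (1), this paper makes three contributions.

1) For second-order systems, the least asymptotic value of $C$ is 9, even with matrix gains that couple several axes.
2) The exact tradeoff among the decay exponent, the growth of the position gain and the velocity gain constant is found. The law (1) lies at a limiting end of this tradeoff.
3) For single-input high-order systems, the excess of the least constant over the Liouville bound is determined up to an absolute factor.

The switching term is a Lyapunov min-max redesign [7]. The construction alternates damping and amplification, an idea used in work on Brockett's stabilization problem [8] and related to Millionshchikov's rotation method [9]. It also uses deadbeat steps, as in [10]. The determinant in the second-order lower bound is of the type used by Speyer [11] for Horn's problem.

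Section 2 states the problem, and Section 3 gives the construction and the lower bounds. Section 4 treats the spacecraft, and Section 5 concludes.

## 2. Problem statement and preliminaries

*2.1 System and control law*

For $n\ge2$, consider

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f(x)+g(x)u+d,\tag{2}$$

where $x_i,u,d\in R^p$, the functions $f,g$ are known and continuous, and $g(x)$ is invertible.

**Assumption 1.** The disturbance is measurable, and its components are bounded by a known constant $\bar d\ge0$.

On $[0,t_f)$ we study the laws

$$u=g(x)^{-1}\Big(-f(x)-\sum_{i=1}^nK_i(t)x_i-k_0\,\mathrm{sign}(s)\Big).\tag{3}$$

Here $k_0\ge0$ is constant, the $p\times p$ gains $K_i$ are continuous, and $s\in R^p$ is linear in $x$ with continuous time-varying coefficients. We write $K=[K_1,\dots,K_n]$. The sign acts componentwise, and solutions are understood in Filippov's sense. After $t_f$, a classical sliding mode law holds the state at zero, as in [1].

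*2.2 Preliminary*

Put $\theta=-\ln\tau$, so that $dt=\tau\,d\theta$. Norms are Euclidean or induced Euclidean norms. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants independent of time.

**Definition 1.** The law (3) has *decay exponent* $\eta\ge n$ if there is $M$ such that every solution, for every admissible disturbance, satisfies

$$|x_i(t)|\le M(1+|x(0)|)\,\tau^{\eta+1-i}\qquad(1\le i\le n).\tag{4}$$

Suppose that $K_n=O(\tau^{-1})$ and that the other gains are $O(\tau^{-2})$. Then exponent $n$ is equivalent to $x(t)\to0$ with $|Kx|\lesssim1+|x(0)|$. One direction is substitution, and the other is integration backward from $t_f$. Thus $\eta=n$ expresses convergence without an input singularity. By the estimates in [1], the law (1) has every exponent in $[2,\eta_0)$.

**Definition 2.** For $0\le\alpha<2$, let $\Gamma_{n,p}(\alpha,\eta)$ be the infimum of $\limsup_{t\to t_f}\tau\|K_n\|$ over the laws with decay exponent $\eta$ and $K_i=O(\tau^{-\alpha})$ for $i<n$.

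The laws constructed below satisfy $K_i=o(\tau^{-\alpha})$ for $i<n$. Hence all our bounds for $\alpha=1$ are also bounds for the least value of $\limsup\tau\|K\|$.

Let $\Phi$ be the fundamental matrix of the closed loop with $d=0$ and $k_0=0$, normalized by $\Phi(0)=I$. Its block rows are denoted by $\Phi_i$.

**Lemma 1.** Given gains $K_i$ can be completed to a law (3) with decay exponent $\eta$ if and only if

$$\|\Phi_i(t)\|\lesssim\tau^{\eta+1-i}\qquad(1\le i\le n).\tag{5}$$

**Proof.** Suppose that (4) holds, and take $d=0$ and $x(0)=\varrho\xi$. The switching term is bounded, so at each fixed $t$ we have $x(t)=\varrho\Phi(t)\xi+O(1)$ as $\varrho\to\infty$. Dividing (4) by $\varrho$ gives (5).

Conversely, let $E$ be the last block column of the identity, and choose

$$k_0=\bar d,\qquad s=E^T\Phi^{-T}\Phi^{-1}x.\tag{6}$$

The function $V=\frac12|\Phi^{-1}x|^2$ satisfies $\dot V=s^T(d-\bar d\,\mathrm{sign}(s))\le0$. Therefore $|x_i(t)|\le\|\Phi_i(t)\|\,|x(0)|$. ∎

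## 3. Main results

This section first designs a law for every order. It then proves that the law is optimal for second-order systems, and gives a lower bound for high-order systems.

*3.1 A control law with an explicit gain constant*

Take $p=1$ and write $k_i$ for the gains. For several axes, the same gains are used on each. Put $m=n-1$ and

$$z_0=x_n,\qquad z_i=(i-1)!\sum_{l=0}^{i-1}\frac{\tau^l}{l!}x_{n-i+l}\quad(1\le i\le m).\tag{7}$$

This triangular change of variables has constant determinant, and both it and its inverse are bounded. The vector $y=(z_1,\dots,z_m)^T$ satisfies

$$\dot y=\pi(\tau)x_n,\qquad \pi(\tau)=(1,\tau,\dots,\tau^{m-1})^T.$$

Components of vectors in $R^m$ are indexed from $0$ to $m-1$.

Choose $C>1$ and $r>1$ such that

$$L:=C-\frac{2\beta r}{r-1}\ \ge\ \Lambda(r),\tag{8}$$

where

$$\beta=\frac{(n-\alpha)C}{C+1-\alpha},\qquad \Lambda(r)=\eta-m+\sum_{i=1}^m(\eta+1-i)r^i.$$

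Then $C>\eta>m$. The number $\kappa=1-\beta/C$ lies in $(0,1)$ and satisfies

$$m-\beta=(\alpha-1)\kappa,\qquad C(\kappa r-1)=L(r-1)+\beta r>0.\tag{9}$$

Set $b_j=r^j$, $\sigma_j=\kappa b_j$ and $\tau_j=e^{-b_j}$, so that $\sigma_j<b_j<\sigma_{j+1}$. The $j$-th *cycle* $I_j$ is the time interval on which $\sigma_j\le\theta\le\sigma_{j+1}$. Its *window* is the part with $\theta\le\sigma_j+1$.

Let $D_0(\theta)$ be piecewise linear with the nodes

$$D_0(\sigma_j)=(L+\beta)b_j+j^2+j,\qquad D_0(b_j)=Lb_j+j^2.$$

Let $D$ be its convolution with a smooth, compactly supported probability density, and put $W=e^{-D(\theta)}$. Let $\chi_j=\chi(\theta-\sigma_j)$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$A_j=\int_{I_j}W\chi_j\,dt,\qquad \pi_j=\frac1{A_j}\int_{I_j}\pi W\chi_j\,dt,\qquad G_j=[\pi_j,\dots,\pi_{j+m-1}].$$

Let $h_j^T$ be the first row of $G_j^{-1}$. Put $\gamma_j=h_j^T\pi W/A_j$ and $\zeta_j=1-\int\gamma_j\chi_j\,dt$, where the integral runs from the start of $I_j$ to the current time. The gains are defined by

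$$k_n=\frac{D'(\theta)}{\tau},\qquad \sum_{i<n}k_ix_i=\begin{cases}\dfrac{W\dot\chi_j}{A_j\zeta_j}\,h_j^Ty&\text{in the }j\text{-th window},\\[2mm]0&\text{elsewhere.}\end{cases}\tag{10}$$

These formulas are used from a sufficiently late cycle onward. Before it, $k_n$ is extended smoothly and the other gains are zero.

**Theorem 1.** Let $\eta\ge n\ge2$ and $0\le\alpha<2$, and assume (8). The gains (10) are well defined and smooth, and

$$\limsup\tau|k_n|=C,\qquad k_i=o(\tau^{-\alpha})\quad(i<n).$$

Together with (6), they give a law with decay exponent $\eta$.

**Proof.** There are four parts. Throughout, $j$ is large.

1) *The matrices $G_j$.* By (9), the slopes of $D_0$ on the two sides of $b_j$ are

$$-C-\frac{j}{(1-\kappa)b_j},\qquad C+\frac{3j+2}{(\kappa r-1)b_j}.$$

Hence $\limsup\tau|k_n|=C$ and $D-D_0=O(1)$. With $W_j=e^{-D_0(b_j)}$,

$$W\lesssim W_je^{-C|\theta-b_j|}\ \text{ on }I_j,\qquad W\asymp W_j\ \text{ for }|\theta-b_j|\le1.\tag{11}$$

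Since $C>m$, the integrals of $\tau^iW$ and $\tau^iW\chi_j$ over $I_j$ are both $\asymp W_j\tau_j^{i+1}$ for $0\le i<m$. Thus $A_j\asymp W_j\tau_j$ and $(\pi_j)_i\asymp\tau_j^i$.

As $\tau_{j+1}/\tau_j\to0$, one term dominates the expansion of $\det G_j$, and

$$|\det G_j|\asymp\prod_{l=0}^{m-1}\tau_{j+l}^{m-1-l}.$$

Suppose that $|\xi_i|\lesssim\varrho^i$ with $\varrho\ge\tau_j$. In Cramer's rule, the numerator is bounded by assigning the larger exponents to the larger parameters. This gives

$$|(G_j^{-1}\xi)_l|\lesssim\frac{\varrho^{m-1}}{\tau_j\cdots\tau_{j+l-1}\,\tau_{j+l}^{m-1-l}}\le\frac{\varrho^{m-1}}{\tau_j\cdots\tau_{j+m-2}},\tag{12}$$

where empty products equal 1. In particular, $|h_j|\lesssim\tau_j^{1-m}$, and $|h_j^T\pi(\tau)|\lesssim(\tau/\tau_j)^{m-1}$ for $\tau\ge\tau_j$.

2) *The lower gains.* By (11) and (12), the integral of $|\gamma_j|$ over the window is $O(e^{-(C-m)(b_j-\sigma_j)})$, hence at most $1/4$. So $\zeta_j\ge3/4$ there, and (10) is smooth. In the window, $W\asymp W_je^{-\beta b_j-j}$ and $\dot\chi_j\lesssim1/\tau$. By (9),

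$$|k_i|\lesssim e^{-j}\tau^{-1}e^{(m-\beta)b_j}\asymp e^{-j}\tau^{-\alpha}\qquad(i<n).$$

3) *One cycle.* Consider the linear loop and write $x_n=Ww$. Then $\dot y=\pi Ww$. Also $\dot w=-\dot\chi_jh_j^Ty/(A_j\zeta_j)$ in the window, and $\dot w=0$ in the rest of the cycle. Let $(y^j,w^j)$ be the state at the start of $I_j$.

Substitution shows that the solution starting from $(y^j,0)$ has

$$w=-\chi_jh_j^Ty^j/A_j,\qquad h_j^Ty=\zeta_jh_j^Ty^j.$$

For the solution starting from $(0,1)$, part 2 gives $\sup|w|\le1+\frac43\cdot\frac14\sup|w|$, so $|w|\le3/2$. Superposition yields

$$y^{j+1}=y^j-\pi_jh_j^Ty^j+A_jw^j\tilde\pi_j,\qquad A_j\sup_{I_j}|w|\le|h_j^Ty^j|+\tfrac32A_j|w^j|,\tag{13}$$

where $|(\tilde\pi_j)_i|\lesssim\tau_j^i$. Put $c^j=G_j^{-1}y^j$ and $c^j_m=0$. Then $c_0^j=h_j^Ty^j$, and (12) gives

$$|c_l^{j+1}-c_{l+1}^j|\lesssim Q_jA_j|w^j|,\qquad Q_j=\frac{\tau_j^{m-1}}{\tau_{j+1}\cdots\tau_{j+m-1}}\ge1.\tag{14}$$

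4) *Convergence.* Put $\nu=\eta-m+1$. Let $N_j$ be the least number such that

$$|c_l^j|\le N_j\tau_{j+l}^\nu\quad(0\le l<m),\qquad A_{j-1}|w^j|\le N_j\tau_{j-1}^\nu.$$

Then $Q_jA_j|w^j|\le\epsilon_jN_j\tau_{j+m}^\nu$, where

$$\epsilon_j=Q_j\frac{A_j}{A_{j-1}}\Big(\frac{\tau_{j-1}}{\tau_{j+m}}\Big)^\nu.$$

We have $\ln A_j=-(L+1)b_j-j^2+O(1)$ and

$$(r-1)(\Lambda(r)+1)=\nu r^{m+1}+\sum_{i=2}^mr^i-(m-1)r-\nu.$$

Consequently, by (8),

$$\ln\epsilon_j=b_{j-1}(r-1)(\Lambda(r)-L)-2j+O(1)\le-2j+O(1).$$

By (13) and (14), both $N_{j+1}$ and $A_j\tau_j^{-\nu}\sup_{I_j}|w|$ are at most $(1+O(e^{-2j}))N_j$. Hence $N_j\lesssim|x(0)|$. On $I_j$, (11) now gives

$$|x_n|\lesssim|x(0)|\,\tau_j^{\nu-1}e^{-C|\theta-b_j|}\le|x(0)|\,\tau^{\eta-m}.$$

Moreover, $y^j=G_jc^j\to0$ and $\dot y$ is bounded, so $x(t)\to0$. Integrating backward from $t_f$ proves (5), and Lemma 1 applies. ∎

*3.2 The second-order case*

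For $C>1$, put

$$B=\frac{(C-1)(C+\alpha-1)}{C+1-\alpha},$$

and consider the conditions

$$B\ge2\eta,\qquad B^2\ge4\eta(C+1-\eta).\tag{15}$$

They hold for large $C$. Since $B<C+1$, they force $C>3$ when $\eta\ge2$. They therefore have a least solution $C_*>1$.

**Theorem 2.** For all $p\ge1$, $\eta\ge2$ and $0\le\alpha<2$, we have $\Gamma_{2,p}(\alpha,\eta)=C_*$, and the infimum is attained. In particular,

$$\Gamma_{2,p}(1,\eta)=\big(1+\sqrt{2\eta}\big)^2,\qquad \Gamma_{2,p}(1,2)=9.$$

**Proof.** Part 1 proves attainment. The other five parts prove the lower bound.

1) *Attainment.* For $n=2$ we have $B=C+1-2\beta$, and (8) becomes

$$\eta r^2-Br+C+1-\eta\le0.$$

Under (15), this holds at $r=B/(2\eta)\ge1$. It fails at $r=1$ because $B<C+1$. Thus Theorem 1 applies with $C=C_*$. For $\alpha=1$ we have $B=C-1$, which gives the stated formula.

2) *Three auxiliary functions.* Take a law from Definition 2 with $\limsup\tau\|K_2\|$ finite, and any $C>1$ larger than this limit superior. It suffices to prove (15) for $C$. Fix

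$$\alpha-1<a_0<a_1<1,\qquad \max(0,-a_0)<\ell_0<\eta-1,$$

and define $\lambda>\ell_0$ by either of the equivalent equations

$$\frac{C+\lambda}{C+\ell_0}=\frac{C-a_0}{C-a_1},\qquad\frac{\lambda+a_0}{\ell_0+a_1}=\frac{C-a_0}{C-a_1}.\tag{16}$$

Choose $\ell_1>\max(\lambda,pC+1)$. The parameters $(a,\ell)$ range over the rectangle $[a_0,a_1]\times[\ell_0,\ell_1]$. Subscripts $a,\ell,\theta,z$ denote partial derivatives.

Write $X=\Phi_1$ and $Y=\Phi_2$, and set

$$Z=\begin{bmatrix}e^{(\ell+a)\theta}X\\ e^{\ell\theta}Y\end{bmatrix},\qquad \begin{bmatrix}P&R\\R^T&Q\end{bmatrix}=Z(I+Z^TZ)^{-1}Z^T=I-(I+ZZ^T)^{-1}.$$

The blocks are $p\times p$ and have norm at most 1. For $\theta\ge\theta_0$, with $\theta_0>0$ large, the matrices

$$\Pi_\pm=\tfrac12I\pm\frac{\tau}{4C}(K_2+K_2^T)$$

are positive semidefinite. Define the nonnegative functions

$$c=\mathrm{tr}\,P,\qquad v^\pm=\mathrm{tr}(\Pi_\pm Q).$$

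Then $v^++v^-=\mathrm{tr}\,Q$ and $C(v^+-v^-)=\mathrm{tr}(\tau K_2Q)$, so $v^+$ records damping and $v^-$ records amplification.

With $\Sigma=e^{-2\ell\theta}I+e^{2a\theta}X^TX+Y^TY$, we have $P=e^{2a\theta}X\Sigma^{-1}X^T$ and $Q=Y\Sigma^{-1}Y^T$. Inversion reverses the order of positive definite matrices, so

$$c_\ell\ge0,\qquad v^\pm_\ell\ge0,\qquad v_a^\pm\le0.\tag{17}$$

On $\ell=\ell_0$, (5) gives $Z\to0$. Liouville's formula and the boundedness of $\Phi$ give $\|\Phi^{-1}\|\lesssim e^{pC\theta}$, so $Z^{-1}\to0$ on $\ell=\ell_1$. Thus, uniformly in $a$,

$$c,\ v^\pm\to0\ \text{ on }\ell=\ell_0,\qquad c,\ v^++v^-\to p\ \text{ on }\ell=\ell_1.\tag{18}$$

3) *Averaged equations.* Let $F=\frac12\ln\det(I+Z^TZ)$. Then $F_a=\theta c$ and $F_\ell=\theta(c+v^++v^-)$, whence

$$c_\ell=c_a+v_a^++v_a^-.\tag{19}$$

Using $X_\theta=\tau Y$ and $Y_\theta=-\tau K_1X-\tau K_2Y$, we obtain

$$F_\theta=(\ell+a)c-(C-\ell)v^++(C+\ell)v^-+\rho,$$

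$$\rho=\mathrm{tr}\big[(e^{(a-1)\theta}I-e^{-(a+1)\theta}K_1)R\big].$$

Direct differentiation gives $R_a=\theta(I-2P)R$ and $R_\ell=2\theta(R-PR-RQ)$. Since $K_1=O(e^{\alpha\theta})$, the choice of $a_0,a_1$ implies $\rho_a,\rho_\ell\to0$ uniformly. Differentiating $F_\theta$ in $\ell$ and in $a$ gives

$$\theta\,(c+v^++v^-)_\theta=(\ell+a)c_\ell-(C-\ell)v_\ell^++(C+\ell)v_\ell^-+\rho_\ell,$$

$$\theta\,c_\theta=(\ell+a)c_a-(C-\ell)v_a^++(C+\ell)v_a^-+\rho_a.$$

Average over $\theta\in[\theta_0,\Theta]$ with the probability measure $d\theta/(\theta\ln(\Theta/\theta_0))$. Both left sides average to $O(1/\ln\Theta)$, because $c$ and $v^\pm$ are bounded.

From now on, $c$ and $v^\pm$ denote these averages, and $o(1)$ refers to $\Theta\to\infty$, uniformly on the rectangle. The averages are smooth in $(a,\ell)$ and still satisfy (17)–(19). They also satisfy

$$(\ell+a)c_\ell=(C-\ell)v_\ell^+-(C+\ell)v_\ell^-+o(1),\tag{20}$$

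$$(\ell+a)c_\ell=(C+a)v_a^+-(C-a)v_a^-+o(1),\tag{21}$$

$$(C-a)c_a-(C+\ell)c_\ell=-2Cv_a^++o(1).\tag{22}$$

Here (21) combines the second averaged equation with (19), and (22) follows from (19) and (21).

4) *A family of rays.* For $\lambda\le z\le\ell_1$, consider the segment

$$\ell(a,z)=(C+z)\frac{C-a}{C-a_0}-C,\qquad a_0\le a\le a_1.$$

It lies in the rectangle. A hat denotes a function written in the coordinates $(a,z)$. We have

$$\hat c_a=c_a-\frac{C+\ell}{C-a}c_\ell,\qquad (z+a_0)\hat c_z=(\ell+a)c_\ell,\qquad \hat v^-_a\le v^-_a.$$

So (17), (21) and (22) give

$$\hat c_a\ge-o(1),\qquad (z+a_0)\hat c_z\le-(C-a)\hat v_a^-+o(1).\tag{23}$$

The ray $z=\lambda$ ends at $(a_1,\ell_0)$, where $c=o(1)$. By (23) and (17), $c=o(1)$ on the whole triangle with vertices $(a_0,\ell_0)$, $(a_1,\ell_0)$ and $(a_0,\lambda)$.

For $\ell_0\le\ell\le\lambda$, let $(a(\ell),\ell)$ be the point of this ray at height $\ell$, and put

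$$\delta(\ell)=v^-(a_0,\ell)-v^-(a(\ell),\ell)\ge0.$$

By (17) and (19), $0\le-v_a^-\le c_a-c_\ell$. The integral of $c_a-c_\ell$ over the triangle is $o(1)$ by Green's formula. Together with (18), this gives

$$\int_{\ell_0}^\lambda\delta\,d\ell=o(1),\qquad\delta(\ell_0)=o(1).\tag{24}$$

5) *An upper bound on the amplification.* Put $\ell_*=(C-a_0)/2$ and

$$\omega(\ell)=\frac1{C-\min(\ell,\ell_*)},\qquad \varphi=\max\{0,\,1-(\ell+a_0)\omega\},\qquad\psi=1+(C+\ell)\omega.$$

These functions are Lipschitz on $[\ell_0,\ell_1]$. The function $\varphi$ is nonincreasing and vanishes for $\ell\ge\ell_*$, while $\psi\ge1$ is increasing. Define

$$S=\int_\lambda^{\ell_1}\varphi(\ell)\,c_\ell(a_0,\ell)\,d\ell\ge0.$$

At $a=a_0$, multiply (20) by $\omega$ and use $(C-\ell)\omega\le1$. This gives

$$(1-\varphi)c_\ell+\psi v_\ell^-\le v_\ell^++v_\ell^-+o(1).$$

Integrate over $[\ell_0,\ell_1]$. By (18), the integrals of $c_\ell$ and of $v_\ell^++v_\ell^-$ both equal $p+o(1)$. Since $c(a_0,\lambda)=o(1)$, we obtain

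$$\int_{\ell_0}^{\ell_1}\psi\,v_\ell^-(a_0,\ell)\,d\ell\le S+o(1).\tag{25}$$

We claim that $\liminf S>0$. Otherwise, along a sequence of values of $\Theta$, (25) gives $v^-(a_0,\ell_1)\to0$. By (17), $v^-\to0$ on the whole rectangle. But (21) implies

$$\frac{\ell_0+a_0}{C-a_0}\,c_\ell\le-v_a^-+o(1),$$

and integration over the rectangle gives $p\le o(1)$, a contradiction.

In particular, $\lambda<\ell_*$, and

$$I_0:=\int_\lambda^{\ell_1}\frac{\varphi(z)}{z+a_0}\,dz=\ln\frac{(C+a_0)^2}{4(\lambda+a_0)(C-\lambda)}>0.\tag{26}$$

6) *A lower bound on the amplification.* Integrate by parts, and use $\hat c(a,\lambda)=o(1)$ and the first inequality of (23). For every $a$,

$$\int_\lambda^{\ell_1}\varphi\,\hat c_z(a,z)\,dz=\int_\lambda^{\ell_1}(-\varphi')\,\hat c(a,z)\,dz+o(1)\ge S-o(1).$$

The second inequality of (23) then yields

$$\frac S{C-a}\le\int_\lambda^{\ell_1}\frac{\varphi(z)}{z+a_0}\big(-\hat v_a^-(a,z)\big)\,dz+o(1).\tag{27}$$

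Put $U(\ell)=v^-(a_0,\ell_1)-v^-(a_0,\ell)\ge0$. For $\ell_0\le\ell\le\lambda\le z$, (17) gives

$$\hat v^-(a_0,z)-\hat v^-(a(\ell),z)\le v^-(a_0,\ell_1)-v^-(a(\ell),\ell)=U(\ell)+\delta(\ell).$$

Integrating (27) from $a_0$ to $a(\ell)$, we find

$$S\ln\frac{C+\lambda}{C+\ell}\le I_0\big(U(\ell)+\delta(\ell)\big)+o(1).$$

With (24) and two integrations by parts, this implies

$$\int_{\ell_0}^{\ell_1}\psi\,v^-_\ell(a_0,\ell)\,d\ell=\psi(\ell_0)U(\ell_0)+\int_{\ell_0}^{\ell_1}\psi'U\,d\ell\ \ge\ \frac S{I_0}\int_{\ell_0}^\lambda\frac{\psi}{C+\ell}\,d\ell-o(1).$$

Compare this with (25) and use $\liminf S>0$. We get

$$I_0\ge\int_{\ell_0}^\lambda\Big(\frac1{C+\ell}+\frac1{C-\ell}\Big)d\ell=\ln\frac{(C+\lambda)(C-\ell_0)}{(C+\ell_0)(C-\lambda)}.$$

Put $\tilde B=(C-a_1)(C+a_0)/(C-a_0)$. By (16) and (26), the last inequality and the inequality $\lambda<\ell_*$ read

$$\tilde B^2\ge4(\ell_0+a_1)(C-\ell_0),\qquad \tilde B>2(\ell_0+a_1).$$

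Letting $a_0\to\alpha-1$, $a_1\to1$ and $\ell_0\to\eta-1$ proves (15). ∎

**Remark 1.** For $n=\eta=2$ and $\alpha=1$, condition (8) is $C\ge1+2r^2/(r-1)$. The same expression occurs in the linear search problem [12], and its minimum is 9 at $r=2$. Each cycle of the resulting law squares the remaining time.

**Remark 2.** As $\alpha\to2$, (15) gives $C_*\to2\eta-1$, which is the velocity constant in (1) with $\eta_0=\eta$. Since $C_*>2\eta-1$ for $\alpha<2$, every reduction of the position gain exponent raises the velocity constant. For $\eta=2$, the constant rises from the limit 3 to 9 at $\alpha=1$. With a bounded position gain, it is the real root of $(C-1)^3=8(C+1)^2$, about $12.13$.

**Remark 3.** The lower bound uses only the symmetric part of $K_2$. Gyroscopic feedback of any size therefore cannot lower it.

*3.3 The high-order case*

Let $\Lambda_0=\Lambda(1)=n\eta-n(n-1)/2$. This is the lower bound supplied by Liouville's formula.

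**Theorem 3.** For all $\eta\ge n\ge2$,

$$\Lambda_0+\sqrt{n^3\eta/8}\ \le\ \Gamma_{n,1}(1,\eta)\ \le\ \Lambda_0+3\sqrt{n^3\eta}.$$

**Proof.** Part 1 proves the upper bound, and parts 2 and 3 prove the lower bound.

1) For $\alpha=1$ we have $\beta=m$. Take $r=1+(n\eta)^{-1/2}$ and equality in (8). Since $r^i-1\le2i(r-1)$ for $i\le m$, Theorem 1 gives a law with

$$C-\Lambda_0\le m\sqrt{n\eta}+2m+2m\sqrt{n\eta}\le3n\sqrt{n\eta}.$$

2) Take a law from Definition 2 with $C=\limsup\tau|k_n|<\infty$. Let $\Psi(\theta)$ be the fundamental matrix in the coordinates (7). By (5), its row $i$ is $O(e^{-(\eta-m+i)\theta})$ for $0\le i\le m$. Put

$$D=\int_0^tk_n\,dt,\qquad N=\int_0^t\max(-k_n,0)\,dt,\qquad\gamma=\limsup N(\theta)/\theta.$$

Liouville's formula gives $|\det\Psi|\asymp e^{-D}$. Hence

$$\Lambda_0\theta-O(1)\le D\le C\theta-2N+o(\theta),\tag{28}$$

and $0\le2\gamma\le C-\Lambda_0$.

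Let $l=\lfloor n/2\rfloor$ and $\mu=\sum_{i=0}^{l-1}(\eta-m+i)$, and fix $h>(C-\Lambda_0-2\gamma)/\mu$. Let $\theta\to\infty$ along a sequence on which $N(\theta)/\theta\to\gamma$. Set

$$\theta'=(1+h)\theta,\qquad \mathcal T=\Psi(\theta')\Psi(\theta)^{-1},\qquad\Delta=\mathrm{diag}\big(e^{(\eta-m+i)\theta}\big).$$

The matrix $\Delta\Psi(\theta)$ is bounded. By Jacobi's formula for complementary minors, every minor of its inverse is $O(e^{D(\theta)-\Lambda_0\theta})$. The minors of order $l$ of $\Delta\Psi(\theta')$ are $O(e^{-\mu h\theta})$. By (28) and the Cauchy–Binet formula, all minors of order $l$ of $\Delta\mathcal T\Delta^{-1}$ tend to zero. So the product of the $l$ largest eigenvalue moduli of $\mathcal T$ tends to zero, and at least $q=n-l+1$ eigenvalues tend to zero.

The polynomial $\det(I+w(\mathcal T-I))$ therefore has at least $q$ zeros in $|w|\le2$, and its constant term is 1. Its coefficients of degree at least $q$ cannot all tend to zero along a subsequence. Otherwise, after division by the largest coefficient, a further subsequence would converge to a nonzero polynomial of degree less than $q$. By Hurwitz's theorem, that polynomial would have at least $q$ zeros.

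Hence the largest modulus of a principal minor of $\mathcal T-I$ of order at least $q$ stays bounded away from zero.

3) We now bound these minors from above. Fix $\epsilon\in(0,1)$. For logarithmic time $\sigma\in[\theta,\theta']$, use the $2m+1$ variables

$$\epsilon z_0,\qquad z_i,\qquad e_i=\epsilon e^{i\theta}\big(z_i(\sigma)-z_i(\theta)\big)\quad(1\le i\le m).$$

They obey a linear system, in which

$$\frac{dz_i}{d\sigma}=\epsilon^{-1}e^{-i\sigma}(\epsilon z_0),\qquad \frac{de_i}{d\sigma}=e^{-i(\sigma-\theta)}(\epsilon z_0).$$

In the equation for $\epsilon z_0$, the diagonal coefficient is $-\tau k_n$ and the other coefficients are $O(\epsilon)$. Thus the system matrix is $\mathrm{diag}(-\tau k_n,0,\dots,0)$ plus a matrix whose norm has integral $O(\epsilon h\theta)+O_\epsilon(1)$.

The logarithmic growth rate of the volume spanned by several solutions is the trace of the system matrix compressed to their span. Every minor of the transition matrix is therefore at most

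$$\exp\big(N(\theta')-N(\theta)+O(\epsilon h\theta)+O_\epsilon(1)\big).\tag{29}$$

For $i\ge1$, row $i$ of $\mathcal T-I$ represents $\epsilon^{-1}e^{-i\theta}e_i(\theta')$. Row 0 represents $z_0(\theta')$ minus a unit row. Any $q$ distinct row indices have sum at least $q(q-1)/2$. By multilinearity, every minor of $\mathcal T-I$ of order at least $q$ is bounded by $O_\epsilon(e^{-q(q-1)\theta/2})$ times (29).

Part 2 now gives

$$N(\theta')-N(\theta)\ge\tfrac12q(q-1)\theta-O(\epsilon h\theta)-O_\epsilon(1).$$

The left side is at most $\gamma h\theta+o(\theta)$. Let $\theta\to\infty$, then $\epsilon\to0$, and then let $h$ decrease to its lower limit. We obtain

$$\tfrac12q(q-1)\mu\le\gamma(C-\Lambda_0-2\gamma)\le\tfrac18(C-\Lambda_0)^2.$$

Finally, $\eta\ge n$ gives $\mu\ge l(l+1)\eta/(2n)$, and both $lq$ and $(l+1)(q-1)$ are at least $n^2/4$. Hence $(C-\Lambda_0)^2\ge n^3\eta/8$. ∎

**Remark 4.** For $\eta=n$, the choice $r=1+2/n$ in (8) improves the upper bound, and

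$$0.85\,n^2\le\Gamma_{n,1}(1,n)\le\tfrac14(1+e^2)n^2+O(n).$$

## 4. Application to spacecraft attitude tracking

Consider a rigid spacecraft with known inertia $J$ and dynamics $J\dot w=-w^\times Jw+T+d$, where $T$ is the control torque and $d$ satisfies Assumption 1. Let the reference attitude be twice continuously differentiable on $[0,t_f]$.

Let $x_1$ be the vector part of the error quaternion divided by its scalar part. This Rodrigues vector is defined for every attitude error other than a half turn. With the relative angular velocity $w_e$,

$$x_2=\dot x_1=Gw_e,\qquad G=\tfrac12\big(I+x_1^\times+x_1x_1^T\big).$$

The matrix $G$ is invertible because $\xi^TG\xi\ge|\xi|^2/2$. Differentiation gives

$$\dot x_2=H(t,x)+GJ^{-1}(T+d)$$

with a known continuous function $H$. With $s$ from (6), consider

$$T=-JG^{-1}(H+K_1x_1+K_2x_2)-k_0\,\mathrm{sign}(J^{-1}G^Ts).\tag{30}$$

**Corollary 1.** 1) There are smooth gains with $\limsup\tau\|K\|=9$ for which (30), with $k_0=\bar d$, drives the attitude and rate errors to zero by $t_f$ with bounded torque. This holds for every admissible disturbance, every initial rate, and every initial attitude error other than a half turn.

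2) Suppose that, with continuous matrix gains, the nominal loop ($d=0$, $k_0=0$) achieves this from all sufficiently small initial errors. Then $\limsup\tau\|K\|\ge9$.

**Proof.** 1) Use Theorem 1 with $n=\eta=r=2$, $\alpha=1$ and $C=9$. Put $\tilde s=J^{-1}G^Ts$. For $V=\frac12|\Phi^{-1}x|^2$,

$$\dot V=\tilde s^T\big(d-\bar d\,\mathrm{sign}(\tilde s)\big)\le0.$$

Hence $|x_1|\lesssim\tau^2|x(0)|$ and $|x_2|\lesssim\tau|x(0)|$. The error never reaches a half turn, and every term of (30) is bounded.

2) The nominal loop is linear in $x$. Along a convergent solution, bounded torque makes $\dot x_2$ bounded, so $x_2=O(\tau)$ and $x_1=O(\tau^2)$. Applying this to a basis of small initial states gives (5) with $\eta=2$. If $\limsup\tau\|K\|$ is finite, Lemma 1 and Theorem 2 with $p=3$ and $\alpha=1$ show that it is at least 9. ∎

## 5. Conclusion

Within the class (3), and under the uniform estimate (4), the gain of a second-order prescribed time sliding mode controller can be reduced asymptotically to $9/(t_f-t)$ and no further. Coupling the axes does not lower the constant. For single-input high-order systems, the excess over the Liouville bound has order $\sqrt{n^3\eta}$, and the exact constant for $n\ge3$ remains open.

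These results concern the linear gains as $t\to t_f$. The constructed laws use intervals of negative damping and an exactly known input matrix, and their transient constants, noise sensitivity and sampled implementation are not analyzed here.
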